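# The Complexity of Determining DAG Equivalence in the Presence of Weak Edges, Latent Variables and Selection Bias

Claude

*Autonomous unpublished manuscript*

Following Spirtes and Richardson (1997), write G(**O**,**S**,**L**) for a directed acyclic graph (DAG) whose vertices are divided into observed, selection and latent variables. Two such DAGs are **conditional independence equivalent** if they have the same observed variables and, given their selection variables, the same d-separation relations among them. Spirtes and Richardson decide this in polynomial time by comparing mixed ancestral graphs (MAGs). Their proof ranks d-connecting paths by two numbers: the number of edges on the path, and the total distance from its colliders to the conditioning set.

These numbers also have a statistical meaning. In a linear Gaussian model with generic coefficients of order ε, a partial correlation has order ε^δ, where δ is the least value of the first number plus twice the second. A finite sample reveals only the dependences for which δ is small. The question we will examine is when two DAGs have the same δ for every pair of observed variables and every conditioning set. We allow integer weights on the edges, so that some edges are weaker than others. Conditional independence equivalence is the case in which all weights are zero.

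The answer depends on the number k of latent ancestors of the observed variables that have weak effects. If k = 0, which allows arbitrary selection bias, one conditioning set for each pair of variables settles the question, in polynomial time. For each fixed k there is a polynomial time algorithm when the weights are written in unary, and the growth of its exponent with k is optimal up to a constant factor under the Exponential Time Hypothesis. In general the problem is coNP-complete, even for DAGs with unit weights and the same MAG.

Criteria and algorithms for conditional independence equivalence were given by Verma and Pearl (1990) for DAGs, and for MAGs by, among others, Ali et al. (2009), Hu and Evans (2020) and Wienöbst et al. (2022), whose algorithm is cubic. They concern only whether δ is finite. Greenland (2003) and Chaudhuri and Richardson (2003) relate paths to the strength of dependence in special graphs. Lin et al. (2014) study the parameters at which a given partial correlation is small, and the valuated gaussoids of Boege et al. (2019) record the orders of vanishing of all partial covariances. The closest earlier work is that of Sondhi and Shojaie (2019) and Chen et al. (2021), who use sets that block only short paths to learn a DAG or a MAG. As far as we know, neither the equivalence problem for δ nor the complexity of maximizing δ over conditioning sets has been considered.

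## Distances in Weighted DAGs

A **weighted DAG** has a non-negative integer w(U,V) on each edge U → V. A **walk** is an undirected path that may repeat vertices and edges. Its **length** is the sum of its weights, counted with repetition. A walk between two vertices outside a set **C** is **open given C** if each interior occurrence of a vertex is a collider when the vertex is in **C**, and a non-collider otherwise. This is the walk form of d-connection (see Koster 2002).

A **triple** (X,Y,**Z**) consists of distinct X, Y in **O** and a set **Z** ⊆ **O**∖{X,Y}. Its **distance** δ_G(X,Y|**Z**) is the least length of a walk between X and Y that is open given **Z** ∪ **S**, and is ∞ if there is none. Lemma 1 expresses this in terms of the two numbers above.

Weighted DAGs G₁(**O**,**S**,**L**) and G₂(**O**,**S**′,**L**′), with distances δ₁ and δ₂, are **distance equivalent** if δ₁ = δ₂ on every triple. They are **distance equivalent below T** if min(δ₁,T) = min(δ₂,T) on every triple.

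Give each edge a coefficient of order ε^w in a linear Gaussian model. For a fixed graph and generic leading constants, the partial correlation of X and Y given **Z** ∪ **S** then has order ε^δ as ε → 0 (Lemma 2). Edges of weight 0 are strong, and edges of positive weight are weak. A sample whose size has order ε^(1−2T) has sampling error of order ε^(T−1/2), so the distances below T are the ones it can see. This is the only statistical interpretation that we claim. Theorems 1 to 4 are purely graphical.

The MAG does not determine the distances. Take A → B → C with unit weights, and add either B ← L → C, with L latent, or A → C. The two MAGs are the same, but δ(A,C|∅) is 2 in the first case and 1 in the second.

For DAGs with all variables observed, the criterion of Verma and Pearl has an exact analogue. Let w{A,B} be the weight of the edge between A and B, or ∞ if there is none. Call a path ⟨A,C,B⟩ a **shortcut** if w{A,C} + w{C,B} < w{A,B}.

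**Theorem 1:** Weighted DAGs G₁ and G₂ over **O**, without latent or selection variables, are distance equivalent if and only if they have the same w{A,B} for every pair, and the middle vertex of each shortcut is a collider in both or in neither.

For the general case we need the following concept. An observed variable is **weak** if some directed path out of it, with only latent interior vertices, has positive length. Let **R** be the set of ancestors of weak variables (every vertex is its own ancestor), and let k(G) = |**R** ∩ **L**|. Each of the following implies k(G) = 0:

(i) there are no latent variables, whatever the selection variables and weights;

(ii) every edge out of an observed variable has weight 0 and ends in **O** ∪ **S**, however many weak confounders there are;

(iii) every weight is 0.

**Theorem 2:** If k(G₁) = k(G₂) = 0, then G₁ and G₂ are distance equivalent if and only if, for each pair X, Y in **O**, the functions δ₁(X,Y|·) and δ₂(X,Y|·) have the same maximum, and some one set attains it in both.

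When all weights are 0, this criterion can be derived from the pairwise Markov property of MAGs (Sadeghi and Lauritzen 2014). With weights, a single latent variable can defeat it. Let G₁ consist of A → B ← L → C ← D and B → S ← C, with unit weights, L latent and S a selection variable. Let G₂ be the DAG over A, B, C, D with edges A → B, D → C, B → C, A → C, B → D and A → D, of weights 1, 1, 2, 3, 3 and 6. In both graphs the first five of these pairs have distances 1, 1, 2, 3 and 3, given any set. For A and D the distances are:

| Conditioning set | ∅ | {B} | {C} | {B,C} |
|---|---|---|---|---|
| G₁ | 4 | 6 | 6 | 4 |
| G₂ | 4 | 6 | 4 | 4 |

The criterion is met, but the graphs are not distance equivalent. In G₁ there are two good ways to separate A from D, and one cannot pass between them one variable at a time without losing the separation. This never happens for exact d-separation (Lemma 4). The algorithm must find a representative of every such way of separating a pair.

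Fix X and Y, an integer t ≥ 1, and a function φ from **R** ∩ **L** to {0,…,t}. The **test set Z**(X,Y,t,φ) is built from the empty set in two steps.

(1) Visit the vertices of **R**, parents before children. Each vertex V outside **S** is either put in **Z** or given an interval [p(V),q(V)]. With U ranging over the parents of V that were given intervals, let

α(V) = min{t, p(U) + w(U,V)} and β(V) = max{0, q(U) − w(U,V)}.

- X is given [0,0], and Y is given [t,t].
- A latent V is given [min(α(V),φ(V)), max(β(V),φ(V))].
- Any other observed V is put in **Z** if β(V) ≤ α(V), and is otherwise given [α(V),β(V)].

(2) Add to **Z** every observed ancestor of {X,Y} ∪ **S** that is not in **R** ∪ {X,Y}.

When all weights are 0, **R** is empty, and this is the set that Spirtes and Richardson use to determine adjacency in the MAG.

The algorithm forms all test sets of G₁ with t ≤ T, and rejects if one of them has δ₁ ≥ t > δ₂. It then does the same with the graphs exchanged. Let n be the larger number of vertices, m = |**O**|, W the largest weight, and k = max(k(G₁),k(G₂)).

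**Theorem 3:** This algorithm decides distance equivalence below T in O(m²n²(T+1)^(k+1)) arithmetic operations. With T = 2nW + 1 it decides distance equivalence. If k = 0, distance equivalence can be decided in O(m²n² log(2+nW)) operations.

The dependence on k cannot be removed.

**Theorem 4:** (i) Deciding distance equivalence is coNP-complete. It remains so for pairs of DAGs with no selection variables, all weights 1, and the same MAG. On such pairs, for every fixed η > 0, it is NP-hard to distinguish those that are distance equivalent from those having a triple with δ₂ ≤ 14 and δ₁ ≥ n^(1−η).

(ii) Under the Exponential Time Hypothesis, no algorithm decides distance equivalence in time f(k)s^o(k), for any computable f, where s is the size of the input with weights in unary. This holds even without selection variables.

With unit weights every finite distance is at most 2n, so the gap in (i) is nearly as large as possible.

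The same construction bears on covariate adjustment. A set that removes all bias can be found in polynomial time when one exists (van der Zander et al. 2019). When none exists, the best imperfect set is hard even to approximate.

**Corollary:** Consider DAGs with n vertices, latent variables, and an edge X → Y, in which every observed variable other than Y is an ancestor of X. Give the other edges generic coefficients of order ε in a linear Gaussian model, and estimate the coefficient of X → Y by regressing Y on X and observed covariates. For every fixed η > 0, it is NP-hard to distinguish DAGs in which some covariate set has bias of order ε^d with d ≥ n^(1−η), from DAGs in which every set has bias of order ε^d with d ≤ 14.

## Appendix

When a triple is fixed we write **C** for **Z** ∪ **S**. An open walk uses no edge out of a member of **C**. Whether a walk can be extended along an edge depends only on its last vertex and on whether its last edge is into that vertex. So a distance is the length of a shortest path among 2n states. It can be computed in O(n²) operations, and if finite it is at most 2nW.

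Let l(V) be the least length of a directed path from V to **C**.

**Lemma 1:** δ_G(X,Y|**Z**) is the minimum, over acyclic paths U that d-connect X and Y given **C**, of the length of U plus twice the sum of l(V) over the colliders V on U.

Proof. Given U, insert at each collider outside **C** a shortest directed path to **C**, stopped at its first member of **C**, followed by its reverse. The result is an open walk of the stated length.

Conversely, take an open walk, shortened so that X and Y occur only at its ends. Form U by starting at X and always leaving a vertex by the edge that follows its last occurrence. This divides the walk into the edges of U and one closed subwalk, possibly empty, at each vertex of U. Every member of **C** on U is a collider on U.

If a collider V on U is not in **C**, its closed subwalk begins and ends with edges out of V, so by acyclicity it contains a collider. The parts before the first collider and after the last are both directed paths from V to **C**. Hence U is d-connecting, and the closed subwalk at V has length at least 2l(V). ∴

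The next lemma is a routine consequence of path expansions of covariances (compare Lin et al. 2014). We prove it for completeness.

**Lemma 2:** In the linear Gaussian model for G, let edge e have coefficient b_e = c_e ε^w(e), with 0 < ε ≤ 1, and let the error variances be ω_V. Let ρ be the partial correlation of X and Y given **C**, and let δ = δ_G(X,Y|**Z**). If δ = ∞ then ρ = 0. Otherwise:

(i) ρ = O(ε^δ), uniformly when c is bounded and ω is bounded away from 0 and ∞;

(ii) for fixed ω, and c outside the zero set of a non-zero polynomial, ρ/ε^δ has a non-zero limit as ε → 0.

Proof. Let **N** be the complement of **C**, let B be the matrix of coefficients, and let Ω = diag(ω). The concentration matrix of **N** given **C** is Θ = Γ⁻¹ + Q, where

Γ = (I − B_NN)⁻ᵀ Ω_N (I − B_NN)⁻¹ and Q = B_NC Ω_C⁻¹ B_NCᵀ.

An entry of Γ is a sum over the walks in **N** without colliders. An entry of Q is a sum over the walks U → V ← U′ with V in **C**. As a formal power series in b,

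Θ⁻¹ = Γ − ΓQΓ + ΓQΓQΓ − ⋯ .

So its (X,Y) entry F is a sum over open walks. A walk with j colliders contributes (−1)^j times a positive constant times the product of its coefficients. The monomial determines j, since 2j is the number of traversals of edges into **C**. Hence nothing cancels.

Give b_e degree w(e). Then F = 0 if δ = ∞, and otherwise the least degree in F is δ. The cofactor P = F·det Θ is a polynomial in b. Because det Θ has a non-zero constant term, the least degree in P is also δ. Finally, ρ is P divided by the square root of a product of two principal minors of Θ, which are continuous and positive. Both claims follow. ∴

The main tool is a certificate that a distance is large. A **t-labeling** for (X,Y,**Z**) gives every vertex V an interval J(V) = [p(V),q(V)], with integers 0 ≤ p(V) ≤ q(V) ≤ t, such that:

(a) J(X) = {0} and J(Y) = {t};

(b) J(V) is a single point for each V in **C**;

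(c) for each edge U → V with U not in **C**, p(V) ≤ p(U) + w(U,V) and q(V) ≥ q(U) − w(U,V).

Condition (c) says that J(U) lies within w(U,V) of J(V). It is preserved if J(U) is shrunk or J(V) is enlarged.

**Lemma 3:** δ_G(X,Y|**Z**) ≥ t if and only if (X,Y,**Z**) has a t-labeling.

Proof. Call a walk starting at X **admissible** if it uses no edge out of **C** and its interior occurrences satisfy the condition for an open walk. Call it **free** if, in addition, it is empty, or its last edge is out of its last vertex, or its last vertex is in **C**. Let U → V be an edge with U not in **C**. Every admissible walk to U extends along this edge to an admissible walk to V. An admissible walk to V extends against this edge to an admissible walk exactly when it is free, and the extension is then free.

Given a labeling, we claim that admissible walks to V have length at least p(V), and free walks to V have length at least q(V). The empty walk satisfies this by (a). An extension along an edge preserves the claim by the first inequality in (c), together with (b). An extension against an edge preserves it by the second inequality. Hence every open walk to Y has length at least t.

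Conversely, suppose that the distance is at least t. Let p(V) be the least length of an admissible walk to V, and q(V) the least length of a free walk to V, each capped at t. Then p ≤ q, and (a) and (b) hold. The two kinds of extension give (c). ∴

Let 𝓕_G(X,Y,t) be the family of sets **Z** with δ_G(X,Y|**Z**) ≥ t. Two sets are **neighbors** if they differ in exactly one vertex. The **components** of the family are its connected components under this relation.

**Lemma 4:** Every component of 𝓕_G(X,Y,t) contains a test set **Z**(X,Y,t,φ). In particular, if k(G) = 0, the family has at most one component.

Proof. Take **Z** in the family, with a t-labeling J. Choose φ(V) in J(V) for each V in **R** ∩ **L**. We change **Z** into the test set one vertex at a time, keeping a valid labeling throughout. By Lemma 3, each intermediate set is in the family.

First visit **R** in the order of step (1). We maintain that each visited vertex is in **Z** exactly when step (1) puts it there, and that it carries the interval given by step (1) if there is one. At the next vertex V, condition (c) on the edges into V then says precisely that p(V) ≤ α(V) and q(V) ≥ β(V). There are four cases.

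- If V is in {X,Y} ∪ **S**, change nothing.
- If V is latent, J(V) contains φ(V), and so contains the interval given by step (1). Shrink J(V) to that interval.
- If V is another observed vertex and α(V) < β(V), then J(V) contains [α(V),β(V)]. By (b), V is not in **Z**. Shrink J(V) to that interval.
- If V is another observed vertex and β(V) ≤ α(V), put V in **Z** with label {α(V)}.

In each case (c) still holds on the edges into V. On the edges out of V it is preserved or no longer required.

Next visit the vertices named in step (2), children before parents. Suppose that such a vertex V is not in **Z**. Follow a directed path from V toward {X,Y} ∪ **S** as far as the next non-latent vertex V′. Since V is not in **R**, neither is V′. So V′ is in {X,Y} ∪ **S**, or was visited before V and is now in **Z**. In either case J(V′) is a point. Since V is not weak, the path has length 0, and (c) gives J(V) ⊆ J(V′). Hence V can be put in **Z** without changing any label.

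Finally, consider the vertices that are neither in **R** nor ancestors of {X,Y} ∪ **S**. This set is closed under taking children. Visit it children before parents, removing each vertex from **Z** if it is there, and labeling it [0,t]. Condition (c) holds on any edge into a vertex with that label, so the labeling stays valid. The resulting set is the test set. ∴

The next lemma uses a quantitative form of the weak transitivity of d-separation (Pearl 1988). It assumes nothing about k.

**Lemma 5:** Let G(**O**,**S**,**L**) and H(**O**,**S**′,**L**′) be weighted DAGs. Suppose that for each pair X, Y and each t with 1 ≤ t ≤ T, every component of 𝓕_G(X,Y,t) contains a member of 𝓕_H(X,Y,t). Then δ_H ≥ min(δ_G,T) on every triple.

Proof. Let π be a walk in H between X and Y, open given **Z** ∪ **S**′, of length d < T. We show that δ_G(X,Y|**Z**) ≤ d, for all triples at once, by induction on the number of edges of π. If X or Y occurs in the interior of π, apply the induction hypothesis to a proper subwalk between X and Y.

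Otherwise, suppose that **Z** is in 𝓕_G(X,Y,d+1). A sequence of neighbors within this family leads from **Z** to a set for which δ_H > d, and for which π is therefore not open. So the family contains two neighbors, **Z**′ and **Z**′ ∪ {V}, such that π is open for exactly one of them. The vertex V must occur in the interior of π.

Consider the part of π from X to the first occurrence of V, and the part from the last occurrence of V to Y. Both are open given **Z**′ ∪ **S**′, and both have fewer edges than π. Their lengths sum to at most d. By induction, G has walks from X to V and from V to Y, open given **Z**′ ∪ **S**, whose lengths sum to at most d. Shorten them so that V occurs only once in each, and join them at V.

If V is a collider on the resulting walk, the walk is open given **Z**′ ∪ {V} ∪ **S**. If not, it is open given **Z**′ ∪ **S**. In either case one of the two neighbors is not in 𝓕_G(X,Y,d+1), which is a contradiction. ∴

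The following lemma and the proof of Theorem 1 adapt the covered edge argument of Chickering (1995). Call A → B **covered** if the parents of A are exactly the other parents of B, and each such parent U satisfies |w(U,A) − w(U,B)| ≤ w(A,B).

**Lemma 6:** In a weighted DAG G without latent or selection variables, reversing a covered edge while keeping all weights gives a distance equivalent DAG G′.

Proof. G′ is acyclic, because a second directed path from A to B in G would pass through a parent of A. Take the model of Lemma 2 for G, with generic c and unit error variances, and write

A = Σ a_U U + e_A and B = λA + Σ b_U U + e_B.

Put g_U = b_U + λa_U, λ′ = λ/(1+λ²), e′_B = λe_A + e_B, and e′_A = e_A − λ′e′_B. Then

B = Σ g_U U + e′_B and A = λ′B + Σ (a_U − λ′g_U) U + e′_A.

The new errors are independent, with variances 1+λ² and 1/(1+λ²). Because the edge is covered, each new coefficient is O(ε^w), where w is the weight of its edge. Lemma 2(i) for G′ and Lemma 2(ii) for G give δ_G ≥ δ_G′. The reversed edge is covered in G′, so the opposite inequality holds as well. ∴

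The remaining lemmas are used for Theorem 4.

**Lemma 7:** Let X and Y be observed vertices of G with no children. Form G′ by adding a path X ← ⋯ → Y of length d, with no colliders, whose interior vertices are new and latent. Then:

(i) G and G′ are distance equivalent if and only if δ_G(X,Y|**Z**) ≤ d for every **Z**;

(ii) if δ_G(X,Y|**Z**) is finite for every **Z**, then G and G′ have the same MAG.

Proof. The new path is always open, which gives the "only if" part of (i). Also δ_G′ ≤ δ_G on every triple.

Take a walk in G′ between two observed vertices, open given **Z** ∪ **S**. It passes through the new vertices in subwalks that begin and end in {X,Y}. Every edge at X or Y is into that vertex, so a subwalk that returns to its starting point can be deleted.

Any other such subwalk has length at least d. Replace it by a shortest walk in G between X and Y that is open given (**Z**∖{X,Y}) ∪ **S**. This walk is into X and into Y, and has neither in its interior, so the whole walk remains open.

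Under the condition in (i) the length does not increase. Under the hypothesis of (ii) the replacement exists, so G and G′ have the same d-connections. They also have the same ancestor relations among **O** ∪ **S**. These two things determine the MAG. ∴

**Lemma 8:** Given a formula Φ in conjunctive normal form with three literals per clause, and T ≥ 15, one can construct in time polynomial in |Φ| and T a DAG G with O(T|Φ|) vertices, unit weights, no selection variables, and observed vertices X and Y with no children, such that:

(i) δ_G(X,Y|**Z**) is finite for every **Z**;

(ii) if Φ is unsatisfiable, δ_G(X,Y|**Z**) ≤ 14 for every **Z**;

(iii) if Φ is satisfiable, δ_G(X,Y|**Z**) ≥ T for some **Z**.

Proof. Take latent vertices L_X and L_Y, with edges L_X → X and L_Y → Y. Take a latent vertex M_i for each variable x_i. The two **ends** of the literal x_i are L_X and M_i, and the two ends of ¬x_i are M_i and L_Y.

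For each literal λ, add an observed chain P_T(λ) → ⋯ → P_0(λ), and edges from P_0(λ) to X and to Y. Make the first end of λ a parent of P_j(λ) for even j, and the second end a parent of P_j(λ) for odd j.

For each clause λ₁ ∨ λ₂ ∨ λ₃, add observed vertices Q₁, Q₂, Q₃, latent vertices N₁, N₂, the **clause path**

L_X → Q₁ ← N₁ → Q₂ ← N₂ → Q₃ ← L_Y,

and the edges Q_h → P_T(λ_h) for h = 1, 2, 3. The graph is acyclic.

If some P_0(λ) is not in **Z**, then X ← P_0(λ) → Y is open, and the distance is at most 2. So for (i) and (ii) suppose that every P_0(λ) is in **Z**. Then each Q_h is an ancestor of **Z**, so any clause path, extended to X and Y, is d-connecting. This proves (i).

For (ii), call λ **marked** if P_T(λ) is not in **Z**. If λ is marked, then for some j the vertex P_j(λ) is outside **Z** and P_(j−1)(λ) is in **Z**. These two vertices lie on an open walk of length 3 between the ends of λ. If both x_i and ¬x_i are marked, joining the two walks at M_i and extending to X and Y gives an open walk of length 8.

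Otherwise some assignment makes every marked literal true. It falsifies a clause, whose three literals are therefore unmarked. That clause path, extended to X and Y, has length 8, and each of its three colliders has a child in **Z**. By Lemma 1 the distance is at most 14.

For (iii), fix a satisfying assignment. We define **Z** and a T-labeling together.

- Label X and L_X with {0}, and Y and L_Y with {T}. Label M_i with {0} if x_i is true, and with {T} otherwise.
- If λ is false, put its whole chain in **Z**, and give each P_j(λ) the label of its latent parent.
- If λ is true, its two ends have the same label {θ}. Put only P_0(λ) in **Z**, and label P_j(λ) with [θ−j, θ+j] ∩ [0,T]. In particular, P_T(λ) has label [0,T].
- In each clause choose a true literal λ_h. Leave Q_h out of **Z**, with label [0,T], and put the other two Q's in **Z**. Label the vertices before Q_h on the clause path with {0}, and those after it with {T}.

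Conditions (a) and (b) hold. The edges out of vertices outside **Z** are of three kinds: edges out of latent vertices, edges within the chain of a true literal, and edges out of a chosen Q_h. On the first and third kinds the parent's label is contained in the child's. On the second kind it lies within 1 of the child's. So (c) holds, and Lemma 3 applies. ∴

**Lemma 9:** Let Δ be an undirected graph with N vertices, divided into κ non-empty classes, and let T = 6N. One can construct in polynomial time a weighted DAG G with weights at most T, κ+2 latent variables, no selection variables, and observed vertices X and Y with no children, such that δ_G(X,Y|**Z**) ≥ T for some **Z** if and only if Δ has a clique with one vertex in each class.

Proof. Number the vertices of Δ from 2N+1 to 3N, so that class i is an interval [a_i,b_i]. The latent vertices are L_X, L_Y and M₁,…,M_κ. Besides X and Y, there are observed vertices A_x, B_x and D_x for each vertex x of Δ, and E_xy for each non-adjacent pair x, y from different classes. With x in class i, the edges are as follows.

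| Edge | Weight |
|---|---|
| L_X → X, L_Y → Y | 0 |
| M_i → X | b_i |
| M_i → Y | T − a_i |
| L_X → A_x | x − 2N |
| L_Y → B_x | 4N − x |
| M_i → A_x, M_i → B_x | 2N − 1 |
| A_x → D_x, B_x → D_x | N |
| D_x → E_xy, D_y → E_xy | N |
| E_xy → X, E_xy → Y | 0 |

Suppose that some **Z** has a T-labeling. The edges into X and Y force J(L_X) = {0}, J(L_Y) = {T} and J(M_i) ⊆ [a_i,b_i]. They also force every E_xy to be in **Z**.

Choose x in J(M_i). Condition (c) gives J(A_x) ⊇ [x−2N, x−2N+1] and J(B_x) ⊇ [x+2N−1, x+2N]. By (b), neither vertex is in **Z**. Hence J(D_x) ⊇ [x−N, x+N], and D_x is not in **Z** either. It follows that J(E_xy) contains x whenever E_xy exists. If the choices x and y for two classes were non-adjacent, the single point J(E_xy) would contain both. So the choices form a clique.

Conversely, let x₁,…,x_κ be a clique with x_i in class i. Label X and L_X with {0}, Y and L_Y with {T}, and M_i with {x_i}. For x in class i use the following labels, and put a vertex in **Z** exactly when its entry is a single point.

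| | A_x | B_x | D_x |
|---|---|---|---|
| x < x_i | [x−2N, x_i−2N+1] | {x+2N} | {x−N} |
| x = x_i | [x−2N, x−2N+1] | [x+2N−1, x+2N] | [x−N, x+N] |
| x > x_i | {x−2N} | [x_i+2N−1, x+2N] | {x+N} |

Put every E_xy in **Z**. At most one of D_x and D_y is outside **Z**. Label E_xy with {x} if D_x is outside **Z**, and with {y} otherwise. Since x and x_i lie between 2N+1 and 3N, substitution verifies (c) on each row of the table of edges. Lemma 3 completes the proof. ∴

**Proof of Theorem 1.** We first show that w{A,B} is the maximum of δ(A,B|**Z**) over **Z**. An edge is always open, so no distance exceeds w{A,B}. Order the vertices with parents before children, suppose that A precedes B, and let **Z** consist of the other predecessors of B. Take an open walk with A and B only at its ends. No vertex on it is later than B, since the latest would be a collider outside **Z**. So its interior vertices are in **Z** and are colliders. Its last edge is into B, and hence out of the preceding vertex, which must therefore be A. Thus δ(A,B|**Z**) = w{A,B}.

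It follows that distance equivalent DAGs have the same weights. Given a shortcut ⟨A,C,B⟩, choose **Z** with δ(A,B|**Z**) = w{A,B}. The shortcut is not open given **Z** in either graph. So in both graphs, C is a collider on it if and only if C is not in **Z**.

For the converse we use induction on the number of edges oriented differently in the two graphs. Order the vertices as above for G₁. Let B be the first vertex with an incoming edge in G₁ that is reversed in G₂. Let A be the last parent of B whose edge to B is reversed. We show that A → B is covered in G₁.

Suppose that U → A is in G₁. By the choice of B it is also in G₂. So A is a collider on ⟨U,A,B⟩ in G₂ but not in G₁, and this path is not a shortcut. Hence w{U,B} ≤ w{U,A} + w{A,B}. In particular U and B are adjacent, and U → B is in G₁ by acyclicity.

Suppose that U → B is in G₁, with U ≠ A. Then B is a collider on ⟨U,B,A⟩ in G₁ but not in G₂. Hence w{U,A} ≤ w{U,B} + w{A,B}, and U and A are adjacent. If G₁ contained A → U, the choices of B and A would put the cycle A → U → B → A in G₂. So U → A is in G₁.

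By Lemma 6, reversing A → B gives a DAG that is distance equivalent to G₁. By the first half of the proof it satisfies the same hypothesis, and it differs from G₂ in one fewer edge. ∴

**Proof of Theorem 2.** The condition is clearly necessary. Suppose that it holds. Whenever 𝓕_G₁(X,Y,t) is non-empty, it contains the common maximizing set, which is also in 𝓕_G₂(X,Y,t). By Lemma 4 the first family has only one component. Lemma 5, applied for every T, gives δ₂ ≥ δ₁. The opposite inequality follows by symmetry. ∴

**Proof of Theorem 3.** If the algorithm rejects, it has found a triple on which min(δ₁,T) and min(δ₂,T) differ. If it does not reject, then by Lemma 4 the hypothesis of Lemma 5 holds in both directions, and the graphs are distance equivalent below T.

For each pair there are at most (T+1)^(k+1) choices of t and φ. Forming a test set and computing its two distances takes O(n²) operations. Since finite distances are at most 2nW, the choice T = 2nW + 1 decides distance equivalence.

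Now let k = 0. By Lemma 4, 𝓕_G₁(X,Y,t) is non-empty exactly when it contains its one test set. For each pair, find by binary search the largest t ≤ T for which the family is non-empty. If there is one, check that its test set has δ₂ ≥ t, and reject if not. A set that passes this check belongs to both graphs' families for every smaller t, so the hypothesis of Lemma 5 holds. Repeat with the graphs exchanged. ∴

**Proof of Theorem 4.** A triple with different distances can be checked in polynomial time, so the problem is in coNP.

For (i), let G₁ be the DAG of Lemma 8, and form G₂ as in Lemma 7 with a path of 14 edges of weight 1. The two graphs have the same MAG. If Φ is unsatisfiable, they are distance equivalent. If Φ is satisfiable, some triple has δ₁ ≥ T and δ₂ ≤ 14. Since n = O(T|Φ|), taking T to be a sufficiently large fixed power of |Φ| gives T ≥ n^(1−η).

For (ii) we use the following result (Chen et al. 2006; Cygan et al. 2015, Chapter 14). Under the Exponential Time Hypothesis, no algorithm decides in time f(κ)N^o(κ), for any computable f, whether a graph with N vertices divided into κ classes has a clique with one vertex in each class. Let G₁ be the DAG of Lemma 9, and form G₂ as in Lemma 7 with one new latent vertex and edges of weights 0 and T−1. The two graphs are distance equivalent if and only if there is no such clique. Here k ≤ κ+2, and s is polynomial in N. ∴

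**Proof of the Corollary.** Add the edge X → Y, with coefficient γ, to the DAG G of Lemma 8, and choose T as in the proof of Theorem 4(i). Every observed variable other than Y is an ancestor of X. Since Y has no children, replacing Y by Y − γX gives the model for G. The bias of the regression with covariates **Z** is therefore the coefficient of X in the same regression in that model. This is the partial correlation of X and Y given **Z**, multiplied by a ratio of conditional standard deviations that tends to a positive limit. By Lemma 2 the bias has order ε^d with d = δ_G(X,Y|**Z**), and Lemma 8 gives the result. ∴
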